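# Partial stage aggregation and the optimal size of approximations for convex stochastic programs in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an approximation of a continuous-time stochastic program must be when the state dimension is unrestricted. We consider convex problems with Lipschitz costs whose data are sufficiently regular functionals of a fixed number of Brownian motions and Poisson processes. Suppose that the cost is concave in the prices and jointly convex in the decisions and right hand sides. Then an explicit family of $\exp(O((\varepsilon^{-1}\log\varepsilon^{-1})^{2/3}))$ basis processes yields upper and lower bounds that differ by at most $\varepsilon$. A stochastic subgradient method finds a policy that is $\varepsilon$-optimal in expectation from a number of sample paths of the same form. Without the saddle structure, the size becomes $\exp(O(\varepsilon^{-1}(\log\varepsilon^{-1})^{1/2}))$. For Brownian noise, both sizes are optimal among cost-independent bases, up to the constant in the exponent, while a cost-independent scenario tree needs $\exp(\Omega(\varepsilon^{-2}))$ scenarios. The construction mixes stage aggregations on all dyadic time scales and delays only a small fraction of the information on each coarse scale.

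**Key words.** Stochastic optimization, stage aggregation, bounds, decision rules, scenario trees, complexity

## 1 Introduction

We consider convex stochastic optimization problems that have both a continuum of decision stages and many state variables. The first feature defeats scenario trees, and the second defeats dynamic programming. Kuhn [10], building on [9, 21], bounds such problems from above by delaying the flow of information to a finite grid and from below by advancing it. He proves that the bounds converge as the grid is refined, and he proposes to solve the aggregated problems on scenario trees. This leaves open how large the resulting model must be for a given accuracy, and whether another use of the information structure would give a smaller one.

The main alternative to a tree is a family of basis processes. Restricting policies to their span gives an upper bound, and testing non-anticipativity against finitely many processes gives a lower bound. Linear and polynomial decision rules [2, 11], signature controls [1, 3], and information relaxations with parametric penalties [5, 13] follow this pattern. Bounds on tree sizes are available for a fixed number of stages [18]. We know of no result that determines how many basis processes a nonsmooth problem in continuous time requires. The obstacle is that optimal policies are typically discontinuous and depend on the entire past.

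Our main contribution is to determine this number. Let the problem be driven by $k$ Brownian motions. Assume that the cost is convex in the decisions and Lipschitz continuous, and that the data satisfy a regularity condition that holds for smooth diffusions. Normalize all constants, and let $k\varepsilon$ be small. The smallest cost-independent approximations with error $\varepsilon$ then have the following sizes, uniformly in the number of decision and state variables.

| Approximation | Costs | Logarithm of the size |
|---|---|---|
| basis processes | with saddle structure | $\Theta\big(k^{1/3}(\varepsilon^{-1}\log\varepsilon^{-1})^{2/3}\big)$ |
| basis processes | without saddle structure | $\Theta\big(k^{1/2}\varepsilon^{-1}(\log\varepsilon^{-1})^{1/2}\big)$ |
| scenario trees ($k=1$) | with saddle structure | $\Omega(\varepsilon^{-2})$ |

The saddle structure is the one assumed in [10]. The upper estimates also allow Poisson noise and need no Markov or martingale property. They cover deterministic hard constraints under a Slater condition. As in [10], constraints that involve the data are penalized.

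The idea behind the first row is *partial aggregation*. Aggregating to $M$ stages costs about $M^{-1/2}$. Under the saddle structure, aggregating only a fraction $\bar p$ of the information costs about $\bar pM^{-1/2}$. This small perturbation already smooths every policy so much that $\exp(O(kM+\bar p^{-1}\log\varepsilon^{-1}))$ basis processes describe it. Optimizing over $M$ and $\bar p$ gives the exponent $2/3$.

The same estimates bound the number of sample paths and subgradients needed to compute a near-optimal policy. Recent horizon-independent methods in discrete time need $\exp(O(\varepsilon^{-2}))$ gradients per stage [22], or $\exp(\mathrm{poly}(1/\varepsilon))$ work per decision in packing problems [6]. They allow more general data than we do. For the present class we know of no earlier bound of the form $\exp(o(1/\varepsilon))$. Our lower bounds concern bases and trees, and they do not apply to arbitrary algorithms.

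Several tools are borrowed. The two-step use of Jensen's inequality comes from [9, 10], and the couplings behind second quantization from [7, 20]. Smoothing followed by Hermite truncation is familiar in learning theory [8]. The lower bounds use random Fourier features [19], a width argument in the spirit of [4], and the halving algorithm [14].

Sections 2 and 3 fix the notation and the problem class, and Section 4 treats hard constraints. Section 5 introduces partial aggregation, from which Section 6 derives bounds. Section 7 estimates their size and the cost of computing a policy. Section 8 proves optimality.

## 2 Preliminaries

Let $\mathbb T=[0,1]$. The *noise* $W=(W^1,\dots,W^k)$ has independent components. Each is a standard Brownian motion or a compensated Poisson process of some rate $\varrho>0$, divided by $\sqrt\varrho$. We write $\mathbb F=\{\mathcal F_t\}$ for the augmented filtration of $W$ and $L^2(\Omega)$ for $L^2(\mathcal F_1)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ denote Euclidean norms, norms in deterministic Hilbert spaces, and root mean square norms of random elements. Operator norms are also written $\|\cdot\|$.

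Put $\mathcal H=L^2(\mathbb T;\mathbb R^k)$. We recall some facts about chaos expansions [7, 12, 17]. Every $Z\in L^2(\Omega)$ is a sum of multiple integrals with symmetric kernels $\gamma_m\in\mathcal H^{\otimes m}$:
$$Z=\sum_{m\ge0}I_m(\gamma_m),\qquad \|Z\|_2^2=\sum_{m\ge 0} m!\,\|\gamma_m\|^2 .$$
The variables $\mathcal E(h)=\sum_m I_m(h^{\otimes m})/m!$, $h\in\mathcal H$, span a dense subspace and satisfy $\mathrm E\,\mathcal E(h)\mathcal E(h')=e^{\langle h,h'\rangle}$. They factor over the components of $W$. The Brownian and Poisson factors are, respectively,
$$\exp\Big(\int h\,dW-\tfrac12\|h\|^2\Big),\qquad \exp\Big(-\sqrt\varrho\int h\,dt\Big)\prod_{\text{jump times }s}\Big(1+\frac{h(s)}{\sqrt\varrho}\Big).\tag{2.1}$$

For a contraction $T$ on $\mathcal H$, the *second quantization* $\Gamma(T)$ replaces each $\gamma_m$ by $T^{\otimes m}\gamma_m$. It is a contraction on $L^2(\Omega)$, and
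$$\Gamma(T)\mathcal E(h)=\mathcal E(Th),\quad \Gamma(TT')=\Gamma(T)\Gamma(T'),\quad \Gamma(T)^*=\Gamma(T^*),\quad \mathrm E(\,\cdot\,|\mathcal F_t)=\Gamma(1_{[0,t]}).$$
If $0\le T\le T'\le I$, then $\Gamma(T)\le\Gamma(T')$, because tensor powers preserve the order of positive operators. Operators on $L^2(\Omega)$ act on a process separately for each time and each coordinate. This does not change their norms.

## 3 Problem formulation

Let $\mathcal X=L^2(\mathbb T;\mathbb R^n)$ and $\mathcal Z=L^2(\mathbb T;\mathbb R^d)$ be the spaces of decision paths and data paths. Put $X=L^2(\Omega;\mathcal X)$, and let $X(\mathbb F)$ consist of those $x\in X$ for which $x_t$ is $\mathcal F_t$-measurable for almost every $t$. Equivalently, $1_{[0,t]}x$ is $\mathcal F_t$-measurable for every $t$. Given data $\zeta\in L^2(\Omega;\mathcal Z)$ and a cost $f:\mathcal X\times\mathcal Z\to\mathbb R$, we study
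$$\underset{x\in X(\mathbb F),\ \|x\|_2\le R}{\text{minimize}}\quad \mathrm E f(x,\zeta).\tag{$\mathcal P$}$$
The cost depends on whole paths, so state variables governed by linear dynamics can be eliminated.

Let $\gamma_{m,t}$ be the kernels of $\zeta_t$. We collect them, as functions of their first time argument, in
$$\hat\gamma(s)=\big(m\sqrt{m!}\,\gamma_{m,t}(s,\cdot)\big)_{m\ge1,\ t\in\mathbb T},$$
and we set $\hat\gamma(s)=0$ for $s\notin\mathbb T$. The squared norm of $\hat\gamma(s)$ is obtained by summing over $m$ and all coordinates and integrating over $t$ and the remaining time arguments. We always assume the following two conditions.

**(C1)** The cost is convex in $x$, and $|f(x,\zeta)-f(\tilde x,\tilde\zeta)|\le L\|x-\tilde x\|+\|\zeta-\tilde\zeta\|$.

**(C2)** The function $\hat\gamma$ is square integrable, and for some $\sigma>0$,
$$\int_{\mathbb R}\|\hat\gamma(s+u)-\hat\gamma(s)\|^2\,ds\le\sigma^2u\qquad(0<u\le1).$$

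The Lipschitz constant in the data has been set to one by scaling $\zeta$. Condition (C2) limits how quickly the effect of a shock changes with the time at which it occurs. The *saddle structure* is the following optional condition.

**(C3)** The data split as $\zeta=(\eta,\xi)$, and $f$ is concave in $\eta$ and jointly convex in $(x,\xi)$.

Linear programs with random prices $\eta$, penalized random right hand sides $\xi$, and deterministic matrices have this structure. Random constraint matrices generally violate it. No independence between $\eta$ and $\xi$ is required.

**Proposition 3.1.** *Condition (C2) holds for $\zeta=W/\sqrt k$ with $\sigma=\sqrt2$. It holds with some finite $\sigma$ if $\zeta$ has a deterministic initial value and solves an autonomous stochastic differential equation driven by $W$, provided that either*

*(i) the coefficients are affine, or*

*(ii) $W$ is Brownian and the coefficients are smooth with bounded derivatives of every positive order.*

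The proof is in Appendix A. We next specify the approximations to be compared.

**Definition 3.2.** A *linear scheme of size $S$* consists of measurable scalar processes $\varphi_i,\psi_i$, $1\le i\le S$, with values in $L^2(\Omega)$, such that $\varphi_{i,t}$ is $\mathcal F_t$-measurable and $\mathrm E(\psi_{i,t}|\mathcal F_t)=0$. It associates two problems with $\mathcal P$. Both minimize $\mathrm Ef(x,\zeta)$ over $x\in X$ with $\|x\|_2\le R$, subject to one of the following requirements for almost every $t$:
$$\begin{aligned}
&\mathcal P^{\rm u}:&& x_t=\textstyle\sum_i c_i(t)\varphi_{i,t}\ \text{ with deterministic } c_i(t)\in\mathbb R^n,\\
&\mathcal P^{\rm l}:&& \mathrm E(\psi_{i,t}x_t)=0\ \text{ for all } i.
\end{aligned}$$

The first problem restricts $\mathcal P$ and the second relaxes it, so
$$\inf\mathcal P^{\rm l}\le\inf\mathcal P\le\inf\mathcal P^{\rm u}.$$
The size counts stochastic degrees of freedom. The coefficients remain deterministic functions of time, as do the decisions in each scenario of the aggregated problems in [10].

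## 4 Relaxation of hard constraints

Our estimates will depend on $L$ only through its logarithm. We can therefore enforce hard constraints by large penalties. Let $K\subset\mathcal X$ be contained in the ball of radius $R$ about the origin, and consider
$$\underset{x\in X(\mathbb F),\ x\in K\text{ a.s.}}{\text{minimize}}\quad \mathrm Ef_0(x,\zeta).\tag{$\mathcal P_K$}$$
Here $f_0:K\times\mathcal Z\to\mathbb R$ is convex in $x$, is $1$-Lipschitz in $\zeta$, and is $L_0(1+\|\zeta\|)$-Lipschitz in $x$. We impose a Slater condition.

**(C4)** We have $K=K_0\cap K_1$. The set $K_0$ is given by pointwise constraints $x_t\in U(t)$, where $U$ is measurable with closed convex values. The set $K_1$ is closed and convex, and it contains a closed ball of radius $\rho\in(0,R]$ about some $x^\circ\in K_0$.

**Proposition 4.1.** *Assume (C4). Put $C_0=L_0(1+\|\zeta\|_2)$, let $0<\varepsilon\le RC_0$, and define*
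$$L=\frac{32R^3C_0^3}{\varepsilon^2\rho},\qquad f(x,\zeta)=\inf_{z\in K}\{f_0(z,\zeta)+L\|x-z\|\}.$$
*Then $f$ satisfies (C1), and it satisfies (C3) if $f_0$ does. There is a map $\pi:\mathcal X\to K$ that preserves non-anticipativity and satisfies*
$$\mathrm Ef_0(\pi(x),\zeta)\le\mathrm Ef(x,\zeta)+\varepsilon\qquad(x\in X).$$
*In particular, $\inf\mathcal P\le\inf\mathcal P_K\le\inf\mathcal P+\varepsilon$.*

*Proof.* Partial minimization preserves joint convexity, and infima preserve concavity and uniform Lipschitz bounds. This proves the first assertion.

Put $\theta=\varepsilon/(4RC_0)$. Given $x\in\mathcal X$, let $\bar x$ be its pointwise projection onto $K_0$, and let $y=(1-\theta)\bar x+\theta x^\circ$. The sets
$$K(y,t)=\{z\in K: z=y\text{ on }[0,t]\}$$
are weakly compact and decrease with $t$. Hence there is a largest $\tau\in\mathbb T$ for which $K(y,\tau)$ is nonempty. Let $\pi(x)$ be the element of least norm in this set.

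Weak compactness also shows that $\tau$ is upper semicontinuous in $y$. The minimizer of $j\|1_{[0,\tau]}(z-y)\|^2+\|z\|^2$ over $K$ is continuous in $(y,\tau)$ and tends to $\pi(x)$ as $j\to\infty$. Thus $\pi$ is Borel measurable.

Suppose that two inputs agree on $[0,t]$. Either both have $\tau\ge t$, and both outputs equal $y$ on $[0,t]$, or they have the same $\tau<t$ and the same output. Hence $\pi$ preserves non-anticipativity.

Fix $z\in K$. If $\|x-z\|\le\theta\rho$, then $\|\bar x-z\|\le\theta\rho$ and
$$y=(1-\theta)z+\theta\big(x^\circ+\tfrac{1-\theta}{\theta}(\bar x-z)\big)\in K_1 .$$
In this case $\pi(x)=y$. In every case $\|\pi(x)-z\|\le2R$. With $\kappa=2R/(\theta\rho)$ we obtain
$$\|\pi(x)-z\|\le\min\{2R,\ 2\theta R+\kappa\|x-z\|\}.$$
Writing $Y=L_0(1+\|\zeta\|)$ and minimizing over $z$ gives
$$f_0(\pi(x),\zeta)\le f(x,\zeta)+2\theta RY+2RY1_{\{\kappa Y>L\}}.$$
The last two terms have expectation at most $2\theta RC_0+2R\kappa C_0^2/L=\varepsilon$. The final assertion follows because $f\le f_0$ on $K$. □

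**Example 4.2.** Consider the hydropower model of [10, Examples 3.5, 4.2 and 7.11], with the inflow constraint penalized. The rate limits define $K_0$ and the storage limits define $K_1$. If the reservoir starts neither empty nor full, (C4) holds with $x^\circ=0$. After scaling the data, the cost meets the assumptions of this section and (C3). Both data models in [10] fall under Proposition 3.1(i). The same statements hold for a network with any number of reservoirs.

## 5 Partial aggregation

For $\ell\ge0$, divide $\mathbb T$ into $2^\ell$ equal cells, and let $P_\ell$ be the projection on $\mathcal H$ that averages over these cells. Define $A_\ell h$ on each cell as the mean of $h$ over the *next* cell, and as zero on the last cell. In particular, $A_0=0$. Integrating $A_\ell h$ against $W$ amounts to integrating $h$ against the piecewise linear interpolation of $W$, delayed by one stage.

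Fix $J\ge1$ and a probability vector $p=(p_0,\dots,p_J)$. The *partial aggregation operator* and its second quantization are
$$A=\sum_{\ell=0}^Jp_\ell A_\ell,\qquad \Gamma=\Gamma(A).$$
Put $N=2^J$. For $t\in[j/N,(j+1)/N)$, write ${\downarrow}t=j/N$ and ${\uparrow}t=(j+1)/N$. On $X$ we define the orthogonal projections
$$(\mathrm E^\downarrow x)_t=\mathrm E(x_t|\mathcal F_{\downarrow t}),\qquad (\mathrm E^\uparrow x)_t=\mathrm E(x_t|\mathcal F_{\uparrow t}).$$
Finally, let
$$B=\sum_{\ell=1}^Jp_\ell P_\ell .$$

**Lemma 5.1.** *We have $A^*A\le B$, $AA^*\le B$, and $(I-\mathrm E^\downarrow)\Gamma\mathrm E^\uparrow=0$.*

*Proof.* Both $A_\ell h$ and $A_\ell^*h$ arise from $P_\ell h$ by a shift that discards one cell. Convexity of the squared norm therefore gives
$$\|Ah\|^2\le\sum_{\ell\ge1}p_\ell\|P_\ell h\|^2=\langle h,Bh\rangle,$$
and likewise for $A^*$.

If $h$ is supported in $[0,{\uparrow}t]$, then $A_\ell h$ vanishes on the level-$\ell$ cell containing $t$ and on all later cells. Hence $A1_{[0,\uparrow t]}=1_{[0,\downarrow t]}A1_{[0,\uparrow t]}$. Second quantization gives the last assertion. □

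To apply Jensen's inequality, we represent $\Gamma$ as a conditional expectation. If $W'$ is a copy of $W$, we write $Z'$ for the functional $Z$ evaluated at $W'$.

**Lemma 5.2.** *On an extension of the probability space there is a copy $W'$ of $W$ such that*
$$\mathrm E(Z'|W)=\Gamma Z,\qquad \mathrm E(Z|W')=(\Gamma^*Z)'\qquad(Z\in L^2(\Omega)).$$

*Proof.* Since $A$ acts on each component separately, we can couple the components independently. For a Brownian component, take an independent Brownian motion $\tilde W$ and set
$$\int h\,dW'=\int Ah\,dW+\int(I-A^*A)^{1/2}h\,d\tilde W .$$

For a Poisson component, let each jump independently draw a level $\ell$ from $p$. Move the jump to a uniformly distributed point of the next level-$\ell$ cell, or delete it if there is no next cell. The displaced jumps form a Poisson process of intensity $\varrho A^*1\le\varrho$. Add independent Poisson jumps of intensity $\varrho(1-A^*1)$.

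In both cases (2.1) gives $\mathrm E(\mathcal E(h)'|W)=\mathcal E(Ah)$. In the Poisson case, a jump at $s$ contributes the factor $1+(Ah)(s)/\sqrt\varrho$, and the added jumps contribute $\exp(\sqrt\varrho\int(h-Ah)\,dt)$. The first identity follows by density, and the second by taking adjoints. □

**Lemma 5.3.** *The data satisfy*
$$\|\zeta-\zeta'\|_2^2\le2\sigma^2\sum_\ell p_\ell2^{-\ell},\qquad \max\{\|\zeta-\Gamma\zeta\|_2,\|\zeta-\Gamma^*\zeta\|_2\}\le\sqrt2\,\sigma\sum_\ell p_\ell2^{-\ell/2}.$$

*Proof.* Let $T_u$ denote the shift $s\mapsto s+u$, and put $\Delta=2^{-\ell}$. Extend the level-$\ell$ grid to $\mathbb R$, so that $P_\ell$ commutes with $T_\Delta$. These operators and $A_\ell$ also act on Hilbert space valued functions. Since $\langle\hat\gamma,A_\ell\hat\gamma\rangle=\langle P_\ell\hat\gamma,T_\Delta P_\ell\hat\gamma\rangle$, we have
$$\begin{aligned}
2\langle\hat\gamma,(I-A_\ell)\hat\gamma\rangle&=2\|\hat\gamma-P_\ell\hat\gamma\|^2+\|P_\ell(\hat\gamma-T_\Delta\hat\gamma)\|^2\\
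&\le\frac2\Delta\int_0^\Delta\|\hat\gamma-T_u\hat\gamma\|^2\,du+\|\hat\gamma-T_\Delta\hat\gamma\|^2\ \le\ 2\sigma^2\Delta .
\end{aligned}\tag{5.1}$$
The first inequality writes the variance on each cell as an average of squared differences. The second uses (C2).

Let $V_0,V_1$ be contractions from $\mathcal H$ into a common Hilbert space. Replacing one tensor factor at a time and using the symmetry of the kernels gives
$$\|(V_0^{\otimes m}-V_1^{\otimes m})\gamma_{m,t}\|\le m\,\|((V_0-V_1)\otimes I)\gamma_{m,t}\|.$$
Consequently,
$$\int_0^1\sum_m m!\,\|(V_0^{\otimes m}-V_1^{\otimes m})\gamma_{m,t}\|^2\,dt\le\|(V_0-V_1)\hat\gamma\|^2.\tag{5.2}$$

First take the isometries $V_0h=(h,0)$ and $V_1h=(Ah,(I-A^*A)^{1/2}h)$. As $V_0^*V_1=A$, the left side of (5.2) equals $2\mathrm E\langle\zeta,\zeta-\Gamma\zeta\rangle=\|\zeta-\zeta'\|_2^2$. The right side equals $2\langle\hat\gamma,(I-A)\hat\gamma\rangle$. Now (5.1) proves the first estimate.

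Next take $V_0=I$ and $V_1=A$. This gives
$$\|\zeta-\Gamma\zeta\|_2\le\sum_\ell p_\ell\|(I-A_\ell)\hat\gamma\|.$$
Since $A_\ell$ is a contraction, $\|(I-A_\ell)\hat\gamma\|^2\le2\langle\hat\gamma,(I-A_\ell)\hat\gamma\rangle$, and (5.1) applies again. The operator $A_\ell^*$ has the same quadratic form as $A_\ell$, so the argument also covers $\Gamma^*$. □

Define
$$e(p)=\begin{cases}3\sigma\sum_\ell p_\ell2^{-\ell/2}&\text{if (C3) is assumed},\\[2pt] \sigma\big(2\sum_\ell p_\ell2^{-\ell}\big)^{1/2}&\text{otherwise}.\end{cases}$$

**Proposition 5.4.** *Every $x\in X$ satisfies $\mathrm Ef(\Gamma x,\zeta)\le\mathrm Ef(x,\zeta)+e(p)$.*

*Proof.* Jensen's inequality given $W$ yields
$$\mathrm Ef(\Gamma x,\zeta)\le\mathrm Ef(x',\zeta)\le\mathrm Ef(x',\zeta')+\|\zeta-\zeta'\|_2 .$$
Since $(x',\zeta')$ has the law of $(x,\zeta)$, Lemma 5.3 proves the general case.

Under (C3), use convexity given $W$ and then concavity given $W'$:
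$$\mathrm Ef(\Gamma x,\eta,\Gamma\xi)\le\mathrm Ef(x',\eta,\xi')\le\mathrm Ef(x',(\Gamma^*\eta)',\xi')=\mathrm Ef(x,\Gamma^*\eta,\xi).$$
Restoring the original data on both sides costs at most $\|\xi-\Gamma\xi\|_2+\|\eta-\Gamma^*\eta\|_2\le e(p)$. □

**Remark 5.5.** The choice $p_J=1$ is ordinary aggregation to $N$ stages. Lemma 5.1 and Proposition 5.4 then show that the optimal values under the delayed and the advanced filtration differ by at most $\sigma\sqrt{2/N}$. The gain below comes from the small weights on coarse levels.

## 6 Bounds

From now on let $p_0>0$, and put $q_\ell=p_0+\dots+p_\ell$. Let $h_1,\dots,h_{kN}$ be the orthonormal Haar basis of the range of $P_J$. A Haar function has level $\ell$ if it is the wavelet of a level-$\ell$ cell, and the constant functions are assigned level zero. There are at most $k2^{\ell+1}$ functions of level $\ell$, and they satisfy
$$Bh_i=b_ih_i,\qquad b_i=1-q_\ell<1 .$$
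The operator $B$ vanishes on the orthogonal complement of the range of $P_J$.

Define orthonormal random variables $H_\alpha$, $\alpha\in\mathbb N_0^{kN}$, through
$$\mathcal E\Big(\sum_iy_ih_i\Big)=\sum_\alpha\frac{y^\alpha}{\sqrt{\alpha!}}\,H_\alpha .\tag{6.1}$$
For Brownian noise these are products of normalized Hermite polynomials in the variables $\int h_i\,dW$. We have $\Gamma(B)H_\alpha=b^\alpha H_\alpha$, where $b^\alpha=\prod_ib_i^{\alpha_i}$. Moreover, $\Gamma(B)$ vanishes on the orthogonal complement of all the $H_\alpha$.

For $\delta\in(0,1)$, our scheme uses the finite index set $\mathcal A=\{\alpha:b^\alpha>\delta^2\}$ and the processes
$$\varphi_{\alpha,t}=\mathrm E(H_\alpha|\mathcal F_{\downarrow t}),\qquad \psi_{\alpha,t}=H_\alpha-\mathrm E(H_\alpha|\mathcal F_{\uparrow t})\qquad(\alpha\in\mathcal A).\tag{6.2}$$

**Theorem 6.1.** *Under (C1) and (C2), the scheme (6.2) satisfies*
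$$\inf\mathcal P^{\rm u}\le\inf\mathcal P^{\rm l}+e(p)+2LR\delta .$$
*This remains true if the coefficients in $\mathcal P^{\rm u}$ are restricted by $\sum_\alpha\|c_\alpha\|^2\le R^2$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the $H_\alpha$ with $\alpha\in\mathcal A$. Lemma 5.1 implies $\Gamma^*\Gamma\le\Gamma(B)$ and $\Gamma\Gamma^*\le\Gamma(B)$. On the kernel of $\Pi$ we have $\Gamma(B)\le\delta^2I$. Hence
$$\|\Gamma(I-\Pi)\|\le\delta,\qquad\|(I-\Pi)\Gamma\|\le\delta.\tag{6.3}$$

Let $x$ be feasible in $\mathcal P^{\rm l}$. Its moment conditions say that $\Pi(I-\mathrm E^\uparrow)x=0$. Set $\hat x=\mathrm E^\downarrow\Pi\Gamma x$. Then
$$\hat x_t=\sum_{\alpha\in\mathcal A}c_\alpha(t)\varphi_{\alpha,t},\qquad c_\alpha(t)=\mathrm E(H_\alpha\,\Gamma x_t),$$
and $\|\hat x\|_2^2\le\sum_\alpha\|c_\alpha\|^2\le R^2$. Thus $\hat x$ is feasible in $\mathcal P^{\rm u}$.

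Using the last assertion of Lemma 5.1 and then the moment conditions, we find
$$\begin{aligned}
\Gamma x-\hat x&=(I-\mathrm E^\downarrow)\Gamma(I-\mathrm E^\uparrow)x+\mathrm E^\downarrow(I-\Pi)\Gamma x\\
&=(I-\mathrm E^\downarrow)\,\Gamma(I-\Pi)\,(I-\mathrm E^\uparrow)x+\mathrm E^\downarrow\,(I-\Pi)\Gamma\,x .
\end{aligned}$$
By (6.3), $\|\Gamma x-\hat x\|_2\le2R\delta$. Condition (C1) and Proposition 5.4 now give
$$\mathrm Ef(\hat x,\zeta)\le\mathrm Ef(x,\zeta)+e(p)+2LR\delta .$$
Taking the infimum over $x$ completes the proof. □

The argument applies to every feasible policy, so no regularity of optimal policies is needed.

## 7 Rate of convergence

It remains to choose the weights. Throughout this section, let $0<\varepsilon\le LR/3$ and put
$$\Lambda=\log(LR/\varepsilon).$$

**Theorem 7.1.** *There is a universal constant $C$ with the following properties.*

*(i) There is a scheme (6.2) with $\inf\mathcal P^{\rm u}-\inf\mathcal P^{\rm l}\le\varepsilon$ for all problems satisfying (C1)–(C3), whose size $S$ obeys*
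$$\log S\le C\Big(k+k^{1/3}\big(\sigma\Lambda/\varepsilon\big)^{2/3}\Big).$$

*(ii) There is a scheme (6.2) with the same gap for all problems satisfying (C1) and (C2), whose size obeys*
$$\log S\le C\Big(k+\sigma\sqrt{k\Lambda}/\varepsilon\Big).$$

*Both schemes depend only on the noise and on $\varepsilon,\sigma,L,R$. They use $N\le2+162\sigma^2/\varepsilon^2$ stages.*

*Proof.* Take $\delta=\varepsilon/(6LR)$, so that $2LR\delta=\varepsilon/3$ and $\log(1/\delta)\le3\Lambda$. Let $J\ge1$ be minimal with $3\sigma2^{-J/2}\le\varepsilon/3$. This gives the bound on $N$.

Define $w_j=4^j$ for integers $j\le0$ and $w_j=j+1$ for $j\ge0$. For an integer $r\ge0$ and a number $\bar p>0$, both chosen below, specify the weights through their partial sums:
$$q_\ell=\min\{1,\bar p\,w_{\ell-r}\}\quad(0\le\ell<J),\qquad q_J=1 .$$
Then $p_\ell\le\bar p\min\{1,4^{\ell-r}\}$ for $\ell<J$. Summing geometric series gives
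$$\sum_\ell p_\ell2^{-\ell/2}\le4\bar p\,2^{-r/2}+2^{-J/2},\qquad\sum_\ell p_\ell2^{-\ell}\le3\bar p\,2^{-r}+2^{-J}.\tag{7.1}$$

To count the indices, put $\beta=2/\bar p$. Every $\alpha\in\mathcal A$ has $(b^\alpha/\delta^2)^\beta>1$, so
$$S\le\delta^{-2\beta}\sum_\alpha(b^\alpha)^\beta=\delta^{-2\beta}\prod_i(1-b_i^\beta)^{-1}.$$
At level $\ell$ we have $b_i^\beta\le\exp(-2w_{\ell-r})$. Therefore
$$\log S\le\frac{12\Lambda}{\bar p}+k2^{r+1}\sum_{j\in\mathbb Z}2^j\log\frac1{1-e^{-2w_j}}\le\frac{12\Lambda}{\bar p}+C_1k2^r.\tag{7.2}$$
The constant $C_1$ is finite because the terms of the series are $O(|j|2^j)$ as $j\to-\infty$ and $O((2/e^2)^j)$ as $j\to\infty$.

For (i), let $r\ge0$ be minimal with $2^r\ge(\sigma\Lambda/(k\varepsilon))^{2/3}$, and put $\bar p=\varepsilon2^{r/2}/(36\sigma)$.

For (ii), let $r\ge0$ be minimal with $2^r\ge(\sigma/\varepsilon)\sqrt{\Lambda/k}$, and put $\bar p=\varepsilon^22^r/(54\sigma^2)$.

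In either case (7.1) gives $e(p)\le2\varepsilon/3$, so the gap is at most $\varepsilon$ by Theorem 6.1. Substitution in (7.2) gives the stated sizes. □

The upper approximation is a convex problem in deterministic coefficients. It can be solved from independent sample paths, without conditional sampling. We assume access to samples of $(W,\zeta)$ and to a measurable selection of subgradients of $f$ with respect to $x$.

**Theorem 7.2.** *In either case of Theorem 7.1, $\lceil4SL^2R^2/\varepsilon^2\rceil$ sample paths and subgradients suffice to compute a feasible policy for $\mathcal P$ whose expected cost, averaged over the samples, is at most $\inf\mathcal P+2\varepsilon$. Each sample requires $O(S)$ vector operations in $\mathcal X$. The number of further arithmetic operations is polynomial in $S$, $k$, $N$ and the number of jumps of the sampled noise.*

Vector operations here are sums, norms, and multiplications by step functions on the grid.

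*Proof.* For $c=(c_\alpha)\in\mathcal X^{\mathcal A}$, put $x^c=\sum_\alpha c_\alpha\varphi_\alpha$ and $G(c)=\mathrm Ef(x^c,\zeta)$. The policy $x^c$ is feasible whenever $\|c\|\le R$. By Theorems 6.1 and 7.1, the infimum of the convex function $G$ over this ball is at most $\inf\mathcal P+\varepsilon$.

If $v\in\partial_xf(x^c,\zeta)$ on a fresh sample, then $(v\varphi_\alpha)_\alpha$ is an unbiased subgradient of $G$. Since $\|v\|\le L$, Doob's inequality bounds its second moment by
$$L^2\sum_{\alpha\in\mathcal A}\mathrm E\sup_t\varphi_{\alpha,t}^2\le4L^2S .$$
Run $\nu$ projected stochastic subgradient steps from zero with step size $s$, and average the iterates. The standard estimate [16], valid in any Hilbert space, bounds the expected optimality gap by $R^2/(2s\nu)+2sL^2S$. For $s=R/(2L\sqrt{S\nu})$ this equals $2LR\sqrt{S/\nu}$, which is at most $\varepsilon$ for the stated $\nu$.

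By (6.1), the numbers $\varphi_{\alpha,t}/\sqrt{\alpha!}$ are the Taylor coefficients in $y$ of $\mathcal E(1_{[0,\downarrow t]}\sum_iy_ih_i)$. By (2.1), this function is the exponential of a quadratic polynomial times one affine factor per jump. The set $\mathcal A$ is closed under decreasing any entry of an index. Truncated power series arithmetic on $\mathcal A$ therefore computes the coefficients at all grid points in polynomial time. □

Combined with Proposition 4.1, these results give a lower bound for $\mathcal P_K$ and an almost surely feasible policy, both with error $O(\varepsilon)$. In that case
$$\Lambda=\log32+3\log(RC_0/\varepsilon)+\log(R/\rho).$$

## 8 Optimality

In this section $W$ is a $k$-dimensional Brownian motion, $R=1$ and $\sigma=\sqrt2$. All test problems have the data $\xi=W/\sqrt k$ and no price component.

We first extract independent Gaussian variables from the data. Divide $[1/3,2/3]$ into $2M$ intervals of length $\Delta=1/(6M)$. Call the even-numbered ones *observation intervals*. On the $j$th of these, let $\chi_j$ equal $-1$ on the first half and $+1$ on the second half, and let it vanish elsewhere. Define
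$$g_{j,i}(\xi)=\sqrt{12k/\Delta^3}\int\chi_j(t)\,\xi^i_t\,dt\qquad(j\le M,\ i\le k).$$
Integration by parts writes $\int\chi_jW^i\,dt$ as the Wiener integral of a tent function with squared norm $\Delta^3/12$. Hence $g=g(\xi)$ is standard Gaussian in dimension $D=kM$, and $g_{j,i}$ depends only on increments within the $j$th observation interval. The linear map $\xi\mapsto g(\xi)$ has norm
$$\sqrt{12k}/\Delta\le1/\mu,\qquad\text{where }\ \mu=\frac1{21M\sqrt k}.\tag{8.1}$$

Let $\mathbb B\subset\mathbb R^D$ be the ball of radius $2\sqrt D$ about the origin, and let $\bar g$ be the projection of $g$ onto $\mathbb B$. Given a linear scheme, let $\Pi_t$ be the orthogonal projection of $L^2(\Omega)$ onto the span of the constant $1$ and all $\varphi_{i,t}$ and $\psi_{i,t}$. The next lemma, proved in Appendix B, provides a function of $g$ that is almost orthogonal to the scheme.

**Lemma 8.1.** *Let $0<\theta<1/2$ and $D\ge16\log(3/\theta)$. For every linear scheme of size $S\le e^{D/4}$ there is a continuous map $\Phi$ from $\mathbb B$ to the unit sphere of $\mathbb R^n$, with $n=O(D\theta^{-2}\log(D/\theta))$, such that*
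$$\big|\Phi(z)\cdot\Phi(\tilde z)-e^{-|z-\tilde z|^2}\big|\le\theta\qquad(z,\tilde z\in\mathbb B)$$
*and such that the process $y_t=\Pi_t\Phi(\bar g)$ satisfies $\|y\|_2\le\theta$.*

We can now prove the main result.

**Theorem 8.2.** *There are universal constants $c,C,\varepsilon_0>0$ with the following property. Let $k\varepsilon\le\varepsilon_0$, $1\le L\le e^{1/\varepsilon}$ and $\Lambda=\log(L/\varepsilon)$. Consider one of the following two classes of problems, with $n$ and $d$ unrestricted, together with its rate $\mathcal R$:*

*(a) all problems satisfying (C1)–(C3), with $\mathcal R=k^{1/3}(\Lambda/\varepsilon)^{2/3}$;*

*(b) all problems satisfying (C1) and (C2), with $\mathcal R=\sqrt{k\Lambda}/\varepsilon$.*

*Some linear scheme of size at most $e^{C\mathcal R}$ has gap at most $\varepsilon$ on the whole class. For every linear scheme of size at most $e^{c\mathcal R}$, the class contains a problem with $\inf\mathcal P^{\rm u}>\inf\mathcal P+\varepsilon$ and a problem with $\inf\mathcal P^{\rm l}<\inf\mathcal P-\varepsilon$. In these problems $n$ is polynomial in $L/\varepsilon$.*

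*Proof.* The first assertion follows from Theorem 7.1, since $k\le\mathcal R$.

For the second, put $\lambda=\mu/(4\sqrt D)=1/(84kM^{3/2})$. For $z\in\mathbb B$ and $s\ge0$ define
$$\begin{aligned}
&\text{case (a):}&& a(z,g)=\lambda(2z\cdot g-|z|^2),&& w(s)=\lambda s^2,\\
&\text{case (b):}&& a(z,g)=-\mu|z-\bar g|,&& w(s)=\mu s .
\end{aligned}$$
In both cases $a$ is $\mu$-Lipschitz in $g$. With $a_0(g)=a(\bar g,g)$ we have
$$a(z,g)\le a_0(g)-w(|z-\bar g|).\tag{8.2}$$
In case (a) this is the projection inequality $|z-g|^2\ge|z-\bar g|^2+|\bar g-g|^2$.

Let $M$ be the largest integer with $w(\sqrt{\Lambda/2})\ge12\varepsilon$. If $\varepsilon_0$ is small, then $M\ge1$, and $D=kM$ lies between two universal positive multiples of $\mathcal R$. For $s^2\le\Lambda/2$ we have $Le^{-s^2}\ge\sqrt{L\varepsilon}\ge12\varepsilon$. Hence
$$w(s)+Le^{-s^2}\ge12\varepsilon\qquad(s\ge0).\tag{8.3}$$

Since $\Lambda\le2/\varepsilon$, the ratio $\mathcal R/\Lambda$ tends to infinity uniformly as $\varepsilon\to0$. For suitable $c$ and $\varepsilon_0$, Lemma 8.1 therefore applies with $\theta=\varepsilon/L$. Using the resulting $\Phi$, define
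$$F(u,g)=\max_{z\in\mathbb B}\{a(z,g)-L\,u\cdot\Phi(z)\}\qquad(u\in\mathbb R^n).$$
This function is convex and $L$-Lipschitz in $u$, and it is $\mu$-Lipschitz in $g$. In case (a) it is a maximum of affine functions of $(u,g)$ and hence jointly convex. It satisfies
$$F(u,g)\ge a_0(g)-L\,u\cdot\Phi(\bar g),\qquad F(\Phi(\bar g),g)\le a_0(g)-11\varepsilon.\tag{8.4}$$
The first inequality follows by taking $z=\bar g$. The second follows from (8.2), (8.3) and Lemma 8.1.

By (8.1), the two costs
$$f^+(x,\xi)=\int_{2/3}^1F(x_t,g(\xi))\,dt,\qquad f^-(x,\xi)=\int_0^{1/3}F(x_t,g(\xi))\,dt$$
define problems in the class. Put $v=\mathrm Ea_0(g)/3$.

*The upper bound fails for $f^+$.* The policy $1_{[2/3,1]}\Phi(\bar g)$ is feasible, so $\inf\mathcal P\le v-11\varepsilon/3$. If $x$ is feasible in $\mathcal P^{\rm u}$, then $\mathrm E\,x_t\cdot\Phi(\bar g)=\mathrm E\,x_t\cdot y_t$. By (8.4), its cost is at least $v-L\|y\|_2\ge v-\varepsilon$. Thus $\inf\mathcal P^{\rm u}-\inf\mathcal P\ge8\varepsilon/3$.

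*The lower bound fails for $f^-$.* A non-anticipative decision made before time $1/3$ is independent of $g$. The range of $\Pi_t$ contains the constants, so $\mathrm E\Phi(\bar g)=\mathrm Ey_t$ for all $t$, and $|\mathrm E\Phi(\bar g)|\le\|y\|_2$. By (8.4), $\inf\mathcal P\ge v-\varepsilon$.

On the other hand, $x_t=1_{[0,1/3]}(t)(\Phi(\bar g)-y_t)$ has norm at most one and is orthogonal to every $\psi_{i,t}$. It is feasible in $\mathcal P^{\rm l}$ and costs at most $v-11\varepsilon/3+L\|y\|_2$. Thus $\inf\mathcal P-\inf\mathcal P^{\rm l}\ge5\varepsilon/3$. □

We finally turn to trees. A *scenario tree with $S$ scenarios* is any filtered probability space with $S$ points that carries an adapted data process with paths in $\mathcal Z$. The number of stages, the branching times and the probabilities are arbitrary. The tree approximation $\hat{\mathcal P}$ of a problem $\mathcal P$ uses these data and this filtration, with the same cost and radius.

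**Theorem 8.3.** *Let $k=L=1$. For every integer $M\ge1$ there are two problems $\mathcal P_1,\mathcal P_2$ with data $W$ that satisfy (C1)–(C3) and have the following property. Every scenario tree with $S\le2^{M/10}$ scenarios satisfies*
$$\max_{i=1,2}\,|\inf\hat{\mathcal P}_i-\inf\mathcal P_i|\ge\frac1{105\sqrt M}.$$
*In particular, a tree that is $\varepsilon$-accurate for all costs in the class needs $\exp(\Omega(\varepsilon^{-2}))$ scenarios.*

*Proof.* Let $\bar x_j$ be the mean of the scalar decision $x$ over the interval of length $\Delta$ that precedes the $j$th observation interval. Define
$$f_1=\frac\mu{\sqrt M}\sum_{j=1}^M|\bar x_j-g_j|,\qquad f_2=\frac\mu{\sqrt M}\sum_{j=1}^M(|g_j|-1)^+ .$$
Both costs are jointly convex. They satisfy (C1) by (8.1) and because $\mu/\sqrt\Delta\le1$.

In the true model, $\bar x_j$ is independent of the symmetric variable $g_j$, so $x=0$ is optimal in $\mathcal P_1$. Hence
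$$\inf\mathcal P_1-\inf\mathcal P_2=\mu\sqrt M\,\mathrm E\min\{|g_1|,1\}\ge0.6\,\mu\sqrt M .$$

On the tree, use the following policy. After observing $g_1,\dots,g_{j-1}$, consider the scenarios consistent with these values. Predict the value of $g_j$ that occurs in the largest number of them, and play its projection onto $[-1,1]$ during the next interval. Play zero at all other times.

Each wrong prediction at least halves the number of consistent scenarios, so at most $\log_2S$ predictions are wrong along any path. A correct prediction gives $|\bar x_j-g_j|=(|g_j|-1)^+$, and a wrong one adds at most $2$. Therefore
$$\inf\hat{\mathcal P}_1-\inf\hat{\mathcal P}_2\le\frac{2\mu\log_2S}{\sqrt M}\le0.2\,\mu\sqrt M .$$
One of the two optimal values is thus in error by at least $0.2\,\mu\sqrt M=1/(105\sqrt M)$. □

The two problems do not depend on the tree, so the conclusion also holds for every realization of a randomly generated tree. The order $(\log S)^{-1/2}$ is that of the quantization error of Brownian paths [15]. Theorem 8.3 shows that it persists when only optimal values have to be reproduced.

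## A Proof of Proposition 3.1

For $\zeta=W/\sqrt k$, the only nonzero kernel is $\gamma_{1,t}(s)=k^{-1/2}1_{[0,t]}(s)I_k$. A shift by $u$ changes the indicator on a set of measure at most $2u$. This gives $\sigma=\sqrt2$.

(i) After adding a constant coordinate, we may write the equation as
$$d\zeta_t=Q_0\zeta_t\,dt+\sum_iQ_i\zeta_{t-}\,dW^i_t .$$
Iterate the variation of constants formula. For $s_1<\dots<s_m<t$, the $(i_1,\dots,i_m)$ entry of $m!\,\gamma_{m,t}$ is
$$e^{Q_0(t-s_m)}Q_{i_m}\cdots e^{Q_0(s_2-s_1)}Q_{i_1}e^{Q_0s_1}\zeta_0,$$
and the kernel vanishes outside $[0,t]^m$. As a function of one argument, $m!\,\gamma_{m,t}$ is therefore bounded by $c^m$ and is $c^m$-Lipschitz between at most $m+1$ jump points, for some constant $c$. The integral in (C2) is at most $u\sum_m m^2\tilde c^{\,m}/m!$ for another constant $\tilde c$. The same bounds show that $\hat\gamma$ is square integrable.

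(ii) Let $\mathcal D_s$ be the Malliavin derivative, set to zero for $s\notin\mathbb T$, and let $\|\cdot\|_{1,q}$ be the norm of $\mathbb D^{1,q}$. The chaos expansion of the derivative shows that the integral in (C2) equals
$$\int_0^1\!\!\int_{\mathbb R}\|\mathcal D_{s+u}\zeta_t-\mathcal D_s\zeta_t\|_{1,2}^2\,ds\,dt .$$
Let $\Sigma$ be the diffusion coefficient and $Y$ the first variation process. By [17, Sections 2.2 and 2.3],
$$\mathcal D_s\zeta_t=1_{[0,t]}(s)\,Y_t\,\Xi_s,\qquad \Xi_s=Y_s^{-1}\Sigma(\zeta_s),$$
and $\zeta_t,Y_t,Y_t^{-1}$ are bounded in every $\mathbb D^{1,q}$, uniformly in $t$. In particular, $\hat\gamma$ is square integrable.

By Itô's formula, the drift and diffusion coefficients of $\Xi$ are bounded in $\mathbb D^{1,4}$. The Burkholder inequality then gives $\|\Xi_{s+u}-\Xi_s\|_{1,4}=O(\sqrt u)$. By Hölder's inequality, the integrand above is $O(u)$ when both $s$ and $s+u$ lie in $[0,t]$. It is bounded when exactly one of them does, which happens on a set of measure at most $2u$. Otherwise it vanishes. □

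## B Proof of Lemma 8.1

Let $\omega_1,\dots,\omega_\nu$ be independent $\mathcal N(0,2I_D)$ vectors, independent of $W$. Put $n=2\nu$ and
$$\Phi(z)=\nu^{-1/2}\big(\cos(\omega_j\cdot z),\ \sin(\omega_j\cdot z)\big)_{j\le\nu}.$$
Then $|\Phi|=1$, and $\Phi(z)\cdot\Phi(\tilde z)=\nu^{-1}\sum_j\cos(\omega_j\cdot(z-\tilde z))$ has mean $e^{-|z-\tilde z|^2}$.

By Markov's inequality, $\nu^{-1}\sum_j|\omega_j|\le8\sqrt{2D}$ with probability at least $7/8$. On this event the deviation from the mean is $13\sqrt D$-Lipschitz in $z-\tilde z$. The ball of radius $4\sqrt D$ has a net of mesh $\theta/(26\sqrt D)$ with at most $(1+208D/\theta)^D$ points. At each net point, Hoeffding's inequality bounds the probability of a deviation above $\theta/2$ by $2e^{-\nu\theta^2/8}$. For a suitable $\nu=O(D\theta^{-2}\log(D/\theta))$, the uniform estimate of the lemma thus holds with probability at least $3/4$.

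Fix $t$, and let $e_1,\dots,e_q$ be an orthonormal basis of the range of $\Pi_t$, where $q\le2S+1$. In this proof, primes denote evaluation at an independent copy of $W$. Averaging over the frequencies and applying the Cauchy–Schwarz inequality gives
$$\mathrm E_\omega\|y_t\|_2^2=\mathrm E\Big[e^{-|\bar g-\bar g'|^2}\sum_{i=1}^qe_ie_i'\Big]\le\sqrt q\,\Big(\mathrm E\,e^{-2|\bar g-\bar g'|^2}\Big)^{1/2}.$$
Gaussian integration and concentration yield
$$\mathrm E\,e^{-2|\bar g-\bar g'|^2}\le\mathrm E\,e^{-2|g-g'|^2}+2\,\mathrm P(|g|>2\sqrt D)\le3^{-D}+2e^{-D/2}\le3e^{-D/2}.$$
Since $q\le3e^{D/4}$, we obtain $\mathrm E_\omega\|y_t\|_2^2\le3e^{-D/8}$.

Gram–Schmidt orthogonalization shows that $y_t$ is measurable in $t$. Integrating over $t$ and applying Markov's inequality, we find that $\|y\|_2^2\le6e^{-D/8}\le\theta^2$ with probability at least $1/2$. Hence some choice of the frequencies has both required properties. □

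## References

[1] Aqsha, A., Bank, P., and Sánchez-Betancourt, L. Solving linear-quadratic stochastic control problems with signatures. arXiv:2602.23473, 2026.

[2] Bampou, D., and Kuhn, D. Scenario-free stochastic programming with polynomial decision rules. In *Proc. 50th IEEE Conference on Decision and Control* (2011), 7806–7812.

[3] Bank, P., Bayer, C., Hager, P., Riedel, S., and Nauen, T. Stochastic control with signatures. arXiv:2406.01585, 2024.

[4] Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory 39* (1993), 930–945.

[5] Brown, D., Smith, J., and Sun, P. Information relaxations and duality in stochastic dynamic programs. *Oper. Res. 58* (2010), 785–801.

[6] Cetin, S., Chen, Y., and Goldberg, D. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[7] Janson, S. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

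[8] Klivans, A., O'Donnell, R., and Servedio, R. Learning geometric concepts via Gaussian surface area. In *Proc. 49th IEEE Symposium on Foundations of Computer Science* (2008), 541–550.

[9] Kuhn, D. Aggregation and discretization in multistage stochastic programming. *Math. Program. 113* (2008), 61–94.

[10] Kuhn, D. An information-based approximation scheme for stochastic optimization problems in continuous time. *Math. Oper. Res. 34* (2009), 428–444. Numbering follows the preprint of October 30, 2008.

[11] Kuhn, D., Wiesemann, W., and Georghiou, A. Primal and dual linear decision rules in stochastic and robust optimization. *Math. Program. 130* (2011), 177–209.

[12] Last, G., and Penrose, M. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[13] Lelong, J. Dual pricing of American options by Wiener chaos expansion. *SIAM J. Financial Math. 9* (2018), 493–519.

[14] Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn. 2* (1988), 285–318.

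[15] Luschgy, H., and Pagès, G. Functional quantization of Gaussian processes. *J. Funct. Anal. 196* (2002), 486–531.

[16] Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim. 19* (2009), 1574–1609.

[17] Nualart, D. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin, 2006.

[18] Pflug, G., and Pichler, A. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

[19] Rahimi, A., and Recht, B. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems 20* (2007).

[20] Surgailis, D. On multiple Poisson stochastic integrals and associated Markov semigroups. *Probab. Math. Statist. 3* (1984), 217–239.

[21] Wright, S. Primal-dual aggregation and disaggregation for stochastic linear programs. *Math. Oper. Res. 19* (1994), 893–908.

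[22] Zhang, J., and Jaillet, P. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
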